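\documentclass[11pt,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\OrderT}{\tilde{\mathrm{O}}}
\newcommand{\CONGEST}{\textsf{CONGEST}}
\newcommand{\CLIQUE}{\textsf{CONGESTED-CLIQUE}}
\newcommand{\KT}{\mathsf{KT}_1}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ev}{\mathcal{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Fast Zero-Error MIS Needs Nearly Quadratically Many Messages in CONGEST, but Not in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove that fast maximal independent set (MIS) algorithms in the \CONGEST{} model send many messages, even if the vertices know the IDs of their neighbors and may compute with them arbitrarily. Let $n$ be the number of vertices and let $T\le n^{1/5}$ be the number of rounds. Deterministic and Las Vegas algorithms need $\Omega(n^2/(T^3\log n))$ messages. Among such algorithms with poly-logarithmic runtime, Luby's algorithm is therefore optimal in the worst case, up to poly-logarithmic factors. Monte Carlo algorithms with error probability at most $1/n$ need $\Omega(n^{3/2}/(T^2\log^4 n))$ messages. The quadratic lower bound of [Pai et al., PODC '21] applies only to algorithms that are limited to comparing IDs.

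We also show that all-to-all communication removes the quadratic barrier. In the congested clique model, the random order Greedy algorithm can be simulated in $\Order(\log\log n)$ rounds with $\Order(n^{1.92})$ messages. The output is always independent, and it is maximal with high probability.
\end{abstract}

\section{Introduction}

\mypara{The \CONGEST{} and \CLIQUE{} Models}
In the \CONGEST{} model, the input graph $G$, with $n$ vertices and $m$ edges, is also the communication network. In each synchronous round, a vertex may send one message of $\Order(\log n)$ bits to each neighbor. In the \CLIQUE{} model \cite{lppp05}, it may send such a message to every other vertex. Local computation is unlimited in both models. We work throughout under the $\KT$ assumption: every vertex initially knows the IDs of the vertices that it can send to, and which of them are its neighbors in $G$.

The algorithms of Luby \cite{l86} and of Alon et al.\ \cite{abi86} find a maximal independent set (MIS) in $\Order(\log n)$ rounds in \CONGEST. Konrad \cite{k18} and Ghaffari et al.\ \cite{ggkmr18} showed that $\Order(\log\log\Delta)$ rounds suffice in the \CLIQUE, where $\Delta$ is the maximum degree. They simulate the random order \textsc{Greedy} algorithm at one vertex, which collects only $\Order(n)$ edges per phase.

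\mypara{Message Complexity}
These algorithms have one expensive step in common: a vertex has to find out which of its neighbors are still undecided. On dense graphs, this takes $\Theta(n^2)$ messages. In the algorithm of \cite{k18}, it costs far more than collecting the edges. Is this step avoidable?

For spanning trees, the analogous cost can be avoided. Algorithms that only compare IDs need $\Omega(m)$ messages \cite{agpv90}, but King, Kutten and Thorup \cite{kkt15} achieved $\OrderT(n)$ messages by hashing IDs.\footnote{$\OrderT(\cdot)$ hides poly-logarithmic factors.} Pai, Pandurangan, Pemmaraju and Robinson \cite{pppr21} proved that comparison-based \CONGEST{} algorithms need $\Omega(n^2)$ messages for both MIS and $(\Delta+1)$-coloring. They then used hashing to color with $\OrderT(n^{3/2})$ messages. They asked whether MIS can be solved with $o(m)$, or even $\OrderT(n)$, messages, and whether message-efficient algorithms can run in poly-logarithmic time. For MIS algorithms that compute freely with IDs from a polynomial range, their lower bound is $\Omega(n)$, and we know of no better bound in the literature.

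\mypara{Results}
We call an algorithm \emph{safe} if its output is an independent set on every graph, for every outcome of its coins. It may fail to be maximal. Deterministic algorithms are safe, and so are Luby's algorithm and all other Las Vegas algorithms (see Section~\ref{sec:prelim}).

\begin{theorem}[Main Result]\label{thm:safe}
Let $1\le T\le n^{1/5}$. Suppose that a safe $T$-round $\KT$ \CONGEST{} algorithm, on every $n$-vertex graph and with probability at least $1/2$, outputs an MIS and sends at most $C$ messages. Then $C=\Omega\big(n^2/(T^3\log n)\big)$.
\end{theorem}

Luby's algorithm sends $\OrderT(n^2)$ messages, so the bound is tight up to poly-logarithmic factors when poly-logarithmic time is allowed. Without safety, we prove a smaller polynomial bound.

\begin{theorem}\label{thm:mc}
Let $1\le T\le n^{1/5}$. Suppose that a $T$-round $\KT$ \CONGEST{} algorithm, on every $n$-vertex graph and with probability at least $1-1/n$, outputs an MIS and sends at most $C$ messages. Then $C=\Omega\big(n^{3/2}/(T^2\log^4 n)\big)$.
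\end{theorem}

Thus no \CONGEST{} algorithm finds an MIS with high probability in poly-logarithmic time with $\OrderT(n)$ messages. Both theorems hold even if the IDs are $1,\dots,n$ and the vertices share their randomness. Our last result shows that Theorem~\ref{thm:safe} separates the two models.

\begin{theorem}\label{thm:clique}
There is a safe $\KT$ \CLIQUE{} algorithm that runs in $\Order(\log\log n)$ rounds, sends $\Order(n^{1.92})$ messages, and outputs an MIS with probability at least $1-1/n$.
\end{theorem}

\mypara{Techniques}
The usual reduction from two-party communication cannot prove our lower bounds. If two parties split the vertices, the first can compute an MIS of its side and announce it in $n$ bits. Arguing about one vertex at a time is also difficult, since every edge is known to both endpoints. Short hashes of many neighborhoods can be added up so that all edges but one cancel, as in \cite{kkt15}.

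We use a chain of $T+2$ layers, with dense random graphs between consecutive layers. The algorithm has to detect \emph{hidden} edges inside the first layer. The last layer is too far away to help, and a single vertex cannot tell on which side a given neighbor lies.

Let $q$ be the density of hidden edges. We adjust the other densities so that the distribution of each single neighborhood does not depend on $q$. For a fixed assignment of layers, the probability of an outcome of the algorithm is a polynomial in $q$. Our key lemma (\textbf{Lemma~\ref{lem:main}}) bounds this polynomial by $2^{\Order((C+n)\log n)}$ at \emph{negative and complex} $q$ of absolute value $\Order(1/T)$. A safe algorithm selects the whole first layer only if it contains no edge. This gives the polynomial a factor $(1-q)^{\Omega(n^2/T^2)}$, which is too large at $q=-\Theta(1/T)$. A Monte Carlo algorithm can be made to find many hidden edges. This gives the polynomial a zero of high order at $q=0$, which again forces fast growth.

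For Theorem~\ref{thm:clique}, we show that all vertices can learn the sum of their neighbors' values with $\Order(n^{1.919})$ messages (\textbf{Lemma~\ref{lem:sums}}). Such sums replace the broadcasts in the algorithm of \cite{k18}.

\mypara{Origins of the Techniques}
Bounding communication through a univariate polynomial is familiar from set disjointness \cite{r03}. Zeros of high order are used in direct product theorems \cite{ksw07}, and signed weights in lower bounds for deterministic multiparty disjointness \cite{ry15}. Lemma~\ref{lem:main}, which brings these methods to local algorithms with shared edges, appears to be new. Joining two copies of a graph by a biclique is a device from streaming lower bounds \cite{ack19,cdk19}. Reconstructing a graph from maximal independent sets of random induced subgraphs is due to Konrad, O'Sullivan and Traistaru \cite{kot25}. Our protocol for sums splits a polynomial into two parts by degree, an idea from simultaneous message protocols and private information retrieval \cite{bgkl03,wy07}.

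\mypara{Further Related Work}
If the IDs of neighbors are unknown, MIS needs $\Omega(n^2)$ messages \cite{ppprr17}. If message sizes are unbounded, every algorithm can be simulated with constant slowdown and $n^{1+\varepsilon}$ messages per round \cite{beik19}. Superlinear $\KT$ lower bounds are known for spanners \cite{r21} and for optimization problems \cite{dpppr24}. In the \CLIQUE, minimum spanning trees can be found quickly with $o(m)$ messages \cite{ps16}. The $\Order(\log\log n)$ phases of the \textsc{Greedy} simulation are optimal in the semi-streaming model \cite{akns24}.

\mypara{Outline}
Section~\ref{sec:prelim} fixes notation and lists the known results that we use. Section~\ref{sec:layers} proves the key lemma, and Section~\ref{sec:lower} derives both lower bounds from it. Section~\ref{sec:clique} contains the \CLIQUE{} algorithm, and Section~\ref{sec:conclusion} concludes.

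\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, take $\log$ to base $2$, and assume that $n$ is sufficiently large. The neighborhood of $v$ is $\Gamma_G(v)$, the number of edges of $G$ is $e(G)$, and $\|\cdot\|$ is the Euclidean norm. Graphs need not be connected.

\mypara{Algorithms}
At the end of a $T$-round algorithm, every vertex announces whether it belongs to the output. Consider a Las Vegas algorithm with expected runtime $T$ and at most $C$ messages in expectation. If we stop it after $4T$ rounds and leave out the undecided vertices, it is safe. By Markov's inequality, it then satisfies the assumption of Theorem~\ref{thm:safe} with $4T$ and $4C$.

\mypara{Two Inequalities}
The first inequality is a case of Finner's inequality \cite{f92}. It follows by adding one vertex at a time and applying Cauchy--Schwarz.

\begin{lemma}\label{lem:finner}
Let $(V,E)$ be a graph, and let $E(u)$ be the set of edges at $u$. For each $u\in V$, let $b_u$ be a complex vector indexed by the subsets of $E(u)$. Then
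\[
\Big|\sum_{S\subseteq E}\ \prod_{u\in V}b_u(S\cap E(u))\Big|\le\prod_{u\in V}\|b_u\| .
\]
\end{lemma}

The second is the extremal property of Chebyshev polynomials \cite{r90}, combined with the estimate $\operatorname{arcosh}(1+x)\le\sqrt{2x}$.

\begin{lemma}\label{lem:cheb}
Let $Q$ be a real polynomial of degree at most $d$ with $|Q|\le1$ on $[-1,1]$. Then $|Q|\le e^{d\sqrt{2x}}$ on $[-1-x,1+x]$, for every $x\ge0$.
\end{lemma}

\mypara{Residual Sparsity}
\textsc{Greedy} scans the vertices and selects each one that has no selected neighbor. A vertex is \emph{covered} once it or one of its neighbors is selected. Let $G_t$ be the subgraph induced by the uncovered vertices after $t$ steps.

\begin{lemma}[Konrad \cite{k18}, following Ahn et al.\ \cite{acgmw15}]\label{lem:residual}
If the order is uniformly random and $1\le t<n$, then $\Delta(G_t)\le10\frac nt\ln n$ with probability at least $1-n^{-9}$.
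\end{lemma}

\mypara{Routing}
In the \CLIQUE, suppose that each vertex has to send and receive $\Order(n)$ words, and that all vertices know the communication pattern. Then $\Order(1)$ rounds and two messages per word suffice \cite{dlp12}. Indeed, properly color the edges of the bipartite demand multigraph with $\Order(n)$ colors, and use each vertex as the relay for $\Order(1)$ colors.

\section{Layered Random Graphs with Complex Edge Probabilities}\label{sec:layers}

Fix an integer $R\ge2$ and let $r=\frac1{20R}$. We call the elements of $[n]$ \emph{players}. A random \emph{layering} puts each player independently and uniformly into one of the layers $V_0,\dots,V_R$. It defines the following classes of pairs:
\[
E_0=\{uv: u,v\in V_0,\ u\ne v\},\qquad E_j=\{uv:u\in V_{j-1},\ v\in V_j\}\quad(1\le j\le R).
\]
We consider graphs $G\subseteq E:=E_0\cup\dots\cup E_R$, and call the edges in $G\cap E_0$ \emph{hidden}. For $q\in\mathbb C$, let
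\[
p_0=q,\qquad p_j=\tfrac12+(-1)^jq\quad(1\le j\le R).
\]
For a fixed layering and a set $\Ev$ of graphs, define
\[
\Pr_q[\Ev]=\sum_{G\in\Ev}\ \prod_{j=0}^R p_j^{|E_j\cap G|}(1-p_j)^{|E_j\setminus G|}.
\]
This is a real polynomial in $q$ of degree less than $n^2$. For $q\in[0,\frac12]$, it is the probability of $\Ev$ when the pairs in each $E_j$ are present independently with probability $p_j$.

The \emph{view} of a player $u$ is $\Gamma_G(u)$, together with the set $V_1$ if $u\in V_1$. A \emph{system of tests} specifies a $0/1$ function on views for every player $u$, layer number $j<R$, and binary string $\sigma$. It is fixed before the layering is drawn. Given a layering, choose a string $\sigma_u$ for each $u\notin V_R$. The graphs on which every such $u$ passes the test for its layer and its string form a \emph{rectangle} of \emph{length} $\sum_u|\sigma_u|$. The strings may depend on the layering. The players in $V_R$ are not tested.

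\begin{lemma}\label{lem:main}
Fix a system of tests and a set $Z$ of at most $n^2$ complex numbers of absolute value at most $r$. With probability at least $1-2/n$, the layering has the following property. If $\ell\ge n\log n$ and $\Ev$ is a disjoint union of rectangles of length at most $\ell$, then
\[
|\Pr_q[\Ev]|\le2^{7\ell}\qquad\text{for all }q\in Z.
\]
\end{lemma}

\begin{proof}
Fix $q\in Z$. We bound the weight of a rectangle by a product of norms, one per player, and then bound each norm on average over the layering.

\smallskip\noindent\emph{Splitting the pairs.}
For $f:\{0,1\}\to\mathbb C$, write $f'=f(1)-f(0)$ and $f(p)=f(0)+pf'$. For every $p\in\mathbb C$,
\begin{equation}\label{eq:cov}
(1-p)f(0)g(0)+pf(1)g(1)=f(p)g(p)+p(1-p)f'g' .
\end{equation}
We divide the factor $p(1-p)$ unevenly between the endpoints of a pair. For $1\le j\le R$, let
\[
\gamma_j=\frac12\sqrt{1-\frac1{2(R-j+1)}},\qquad \beta_j=\frac{p_j(1-p_j)}{\gamma_j}=\frac{1-4q^2}{4\gamma_j},
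\]
and let $\beta_0$ be a square root of $q(1-q)$. Define two linear maps into $\mathbb C^2$:
\[
A_jf=\big(f(p_j),\ \beta_jf'\big),\qquad B_jf=\big(f(p_j),\ \gamma_jf'\big).
\]
A player $u\in V_j$ uses $A_j$ on its pairs in $E_j$, and $B_{j+1}$ on its pairs in $E_{j+1}$. For every pair in $E_j$, the factors used by its two endpoints multiply to $p_j(1-p_j)$.

Regard the test of $u$ for the string $\sigma$ as a function $a_{u,\sigma}$ on $\{0,1\}^{E(u)}$. Applying the maps of $u$ in all coordinates gives a vector $b_{u,\sigma}$, indexed by the subsets of $E(u)$. Give each player in $V_R$ the constant function $1$, whose vector has norm $1$. Using (\ref{eq:cov}) for every pair, and then Lemma~\ref{lem:finner}, we obtain for every rectangle $\mathcal R$
\begin{equation}\label{eq:product}
|\Pr_q[\mathcal R]|=\Big|\sum_{S\subseteq E}\prod_u b_{u,\sigma_u}(S\cap E(u))\Big|\le\prod_{u\notin V_R}\|b_{u,\sigma_u}\| .
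\end{equation}

\smallskip\noindent\emph{One coordinate.}
Let $0\le j<R$ and $c=(p_j+p_{j+1})/2$. Then $c=\frac14$ if $j=0$, and $c=\frac12$ otherwise. We claim that every $f:\{0,1\}\to\mathbb C$ satisfies
\begin{equation}\label{eq:one}
\tfrac12\|A_jf\|^2+\tfrac12\|B_{j+1}f\|^2\le(1-c)|f(0)|^2+c|f(1)|^2 .
\end{equation}
The right side equals $|f(c)|^2+c(1-c)|f'|^2$. By the parallelogram law, $\frac12|f(p_j)|^2+\frac12|f(p_{j+1})|^2=|f(c)|^2+|p_j-c|^2|f'|^2$. It therefore suffices to show
\begin{equation}\label{eq:variance}
|p_j-c|^2+\tfrac12\big(|\beta_j|^2+\gamma_{j+1}^2\big)\le c(1-c).
\end{equation}
For $j=0$, the left side is at most
\[
\Big(\frac14+r\Big)^2+\frac{r(1+r)}2+\frac18-\frac1{16R}=\frac3{16}+r+\frac32r^2-\frac1{16R}\le\frac3{16}.
\]
For $j\ge1$, let $t=R-j+1$, so that $2\le t\le R$. Then $4\gamma_{j+1}^2=1-\frac1{2t-2}$ and
\[
4|\beta_j|^2=|1-4q^2|^2\Big(1+\frac1{2t-1}\Big)\le(1+9r^2)\Big(1+\frac1{2t-1}\Big)\le1+\frac1{2t-1}+12r^2 .
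\]
Hence eight times the left side of (\ref{eq:variance}) is at most
\[
2+20r^2-\frac1{(2t-1)(2t-2)}\le2+\frac1{20R^2}-\frac1{4R^2}\le2 .
\]
This proves (\ref{eq:one}).

\smallskip\noindent\emph{One player.}
Fix $u$ and $\sigma$. Condition on the layer $j<R$ of $u$, on the set $E(u)$, and, if $j=1$, on $V_1$. This determines the function $a_{u,\sigma}$. Each pair in $E(u)$ still lies in $E_j$ or in $E_{j+1}$ with probability $\frac12$, independently of the others. So $\Exp\|b_{u,\sigma}\|^2$ is the value at $a_{u,\sigma}$ of the quadratic form
\[
\big(\tfrac12A_j^*A_j+\tfrac12B_{j+1}^*B_{j+1}\big)^{\otimes|E(u)|}.
\]
By (\ref{eq:one}), the matrix in parentheses is at most $\operatorname{diag}(1-c,c)$ in the positive semidefinite order. Tensor powers of positive semidefinite matrices preserve this order. Hence $\Exp\|b_{u,\sigma}\|^2$ is at most the mean of $a_{u,\sigma}^2$ on independent Bernoulli$(c)$ bits, which is at most $1$.

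\smallskip\noindent\emph{All rectangles.}
It follows that $\sum_\sigma4^{-|\sigma|}\|b_{u,\sigma}\|^2$ has expectation at most $2$. By Markov's inequality and a union bound, with probability at least $1-2/n$ this sum is at most $n^4$ for all $u\notin V_R$ and all $q\in Z$. In that case $\|b_{u,\sigma}\|\le n^22^{|\sigma|}$ for every $\sigma$. By (\ref{eq:product}), every rectangle of length at most $\ell$ has $|\Pr_q[\mathcal R]|\le n^{2n}2^\ell\le2^{3\ell}$. Writing down the strings with separators shows that there are at most $3^{\ell+n+1}\le2^{4\ell}$ such rectangles.
\qed
\end{proof}

\section{Lower Bounds in the CONGEST Model}\label{sec:lower}

\subsection{Construction}

Our networks have $2n$ vertices, or $2n+1$ after adding an isolated vertex. This affects only the constants in the theorems. Let $R=T+1$. We call a layering \emph{good} if it has the property in Lemma~\ref{lem:main}, for the tests and the set $Z$ at hand, and if
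\[
\frac n{2(R+1)}\le|V_0|\le\frac{2n}{R+1}.
\]
By Lemma~\ref{lem:main} and a Chernoff bound, a layering is good with probability $1-o(1)$.

Given a layering and a graph $G$, the network $H$ has vertex set $[n]\times\{1,2\}$, where $(u,i)$ has ID $u+(i-1)n$. It contains a copy of $G$ on each \emph{side} $[n]\times\{i\}$, and all edges between $V_1\times\{1\}$ and $V_1\times\{2\}$. For $U\subseteq[n]$, we obtain $H_U$ by deleting all edges at the copies of players outside $U$. The view of $u$ and the set $U$ determine the inputs of both copies of $u$ in $H_U$. We assign each vertex to the layer of its player. The layers of adjacent vertices then differ by at most one.

\begin{lemma}\label{lem:force}
For every MIS $I$ of $H_U$, there is a side $i$ such that $(u,i)\in I$ for every $u\in U\cap V_0$ that has no hidden edge to a player in $U$.
\end{lemma}
\begin{proof}
Because of the biclique, $I$ avoids $(U\cap V_1)\times\{i\}$ for some $i$. This set contains all neighbors of the vertices $(u,i)$ in question, so they belong to $I$ by maximality. \qed
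\end{proof}

Fix $U$ and the coins of the algorithm, and run it on $H_U$. The \emph{trace} of this run consists of the outputs in layer $0$ and, for every $j$, the messages sent from layer $j$ in rounds $1,\dots,R-j$. Each message is listed with its round, sender and receiver. The \emph{record} of a player is the part of the trace that its two vertices send, receive or output.

\begin{lemma}\label{lem:trace}
There is a system of tests, depending only on $U$ and the coins, with the following property. For every layering and every trace $\Pi$ that occurs for it, the graphs with trace $\Pi$ form the rectangle whose strings are the records of $\Pi$. If $\Pi$ has at most $C$ messages, this rectangle has length $\Order((C+n)\log n)$.
\end{lemma}
\begin{proof}
A player in layer $j<R$ simulates its two vertices from its view, using the incoming messages in its record. It passes if they send exactly the recorded messages in rounds $1,\dots,R-j$ and, for $j=0$, produce the recorded outputs.

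What a vertex in layer $j$ sends in a round $t\le R-j$ depends only on its input and on the messages it received in rounds up to $t-1\le R-(j+1)$. Their senders lie in layers at most $j+1$, so these messages belong to the trace. Likewise, all messages received in layer $0$ during the $T=R-1$ rounds belong to the trace. Thus a graph with trace $\Pi$ passes all tests.

Conversely, suppose that a graph passes all tests. Layer $R$ contributes no messages to a trace. By the same dependence and induction on $t$, the trace of the graph agrees with $\Pi$ in round $t$, and then also in the outputs. For the length, each message takes $\Order(\log n)$ bits and appears in at most two records. \qed
\end{proof}

\subsection{Analysis}

\noindent\textbf{Theorem~\ref{thm:safe} (restated)} {\em For $1\le T\le n^{1/5}$, a safe $T$-round $\KT$ \CONGEST{} algorithm that, with probability at least $1/2$, finds an MIS with at most $C$ messages has $C=\Omega(n^2/(T^3\log n))$.}

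\begin{proof}
Let $Z=\{-r\}$ and $U=[n]$, and use the tests of Lemma~\ref{lem:trace}. At $q=-r$, the numbers $p_1,\dots,p_R$ lie in $(0,1)$. For a given layering, let $\mathcal D$ be the distribution of graphs with these edge probabilities and no hidden edges.

Given the coins and the layering, let $\Ev$ be the set of graphs whose trace has at most $C$ messages and shows that $V_0\times\{1\}$ or $V_0\times\{2\}$ is contained in the output. Draw the coins, the layering, and $G\sim\mathcal D$. By Lemma~\ref{lem:force}, we have $G\in\Ev$ with probability at least $\frac12$. We can therefore fix coins and a good layering with $\mathcal D(\Ev)\ge\frac14$.

Since the algorithm is safe, no graph in $\Ev$ has a hidden edge. Each pair in $E_0$ thus contributes the factor $1-p_0=1+r$, and
\[
\Pr_{-r}[\Ev]=(1+r)^{|E_0|}\,\mathcal D(\Ev)\ge\tfrac14(1+r)^{|E_0|}.
\]
By Lemma~\ref{lem:trace}, $\Ev$ is a disjoint union of rectangles of length at most $\ell=\Theta((C+n)\log n)$. Lemma~\ref{lem:main} gives $\Pr_{-r}[\Ev]\le2^{7\ell}$. Hence
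\[
(C+n)\log n=\Omega(r|E_0|)=\Omega(n^2/T^3).
\]
The right side is $\Omega(n^{7/5})$, so the term $n\log n$ is negligible. \qed
\end{proof}

A Monte Carlo algorithm may overlook a hidden edge, so this argument does not apply to it. We use it instead to \emph{find} hidden edges, whose presence can be tested without error.

\medskip
\noindent\textbf{Theorem~\ref{thm:mc} (restated)} {\em For $1\le T\le n^{1/5}$, a $T$-round $\KT$ \CONGEST{} algorithm that, with probability at least $1-1/n$, finds an MIS with at most $C$ messages has $C=\Omega(n^{3/2}/(T^2\log^4n))$.}

\begin{proof}
Let $Z$ consist of the $n^2$-th roots of unity multiplied by $r$, and let
\[
q_*=\frac{R+1}n,\qquad k=\Big\lceil\frac n{20(R+1)}\Big\rceil,\qquad D=\lceil\log n\rceil,\qquad K=\lceil3e^2(D+1)^2\ln n\rceil .
\]
Choose sets $U_1,\dots,U_K$, each containing every player independently with probability $\frac1{D+1}$. Run the algorithm with fresh coins on each $H_{U_i}$. A pair $uv\in E_0$ is \emph{refuted} if, for some $i$ with $u,v\in U_i$, the output of run $i$ contains the copies of $u$ and $v$ on the same side. The traces determine the refuted pairs. Let $\Ev$ be the set of graphs $G$ for which
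\begin{enumerate}
\item each of the $K$ traces has at most $C$ messages, and
\item at least $k$ pairs in $E_0$ are unrefuted, and the lexicographically first $k$ of them belong to $G$.
\end{enumerate}
Let the string of a player consist of its $K$ records and of those among the $k$ pairs that contain it. Its test performs the $K$ tests of Lemma~\ref{lem:trace} and checks that these pairs are edges. Then $\Ev$ is a disjoint union of rectangles, at most one for each tuple of traces, of length at most $\ell=\Theta((C+n)\log^4n)$.

Draw the sets, the coins, the layering, and $G\sim\Pr_{q_*}$. With probability $1-o(1)$, the layering is good, all runs succeed, and the hidden edges form a graph with at least $k$ edges and maximum degree at most $D$. The last two statements follow from Chernoff bounds: the expected number of hidden edges is at least $\frac n{9(R+1)}$, and the expected hidden degree is at most $2$.

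A successful run refutes no edge. By Lemma~\ref{lem:force}, it refutes a non-edge $uv$ if $U_i$ contains $u$ and $v$ but none of their at most $2D$ hidden neighbors. Each $U_i$ has this property with probability at least $e^{-2}(D+1)^{-2}$, so the probability that none has it is at most $n^{-3}$. Thus, with probability $1-o(1)$, the unrefuted pairs are exactly the hidden edges, and $G\in\Ev$. Fix sets, coins and a good layering with $\Pr_{q_*}[\Ev]\ge\frac12$.

Write $\Pr_q[\Ev]=\sum_jc_jq^j$. Every graph in $\Ev$ has at least $k$ hidden edges, so $c_j=0$ for $j<k$. Since the degree is less than $|Z|$, each coefficient $c_j$ with $j<|Z|$ is the average of $q^{-j}\Pr_q[\Ev]$ over $q\in Z$. Lemma~\ref{lem:main} therefore gives $|c_j|\le2^{7\ell}r^{-j}$. Let $d=\lceil7\ell\rceil+3$ and $F(q)=\sum_{j\le d}c_jq^j$. On $[0,r/2]$, the polynomial $F$ differs from the probability $\Pr_q[\Ev]$ by at most $2^{7\ell-d}\le\frac18$. Also $q_*\le r/8$, because $R=\Order(n^{1/5})$. Hence
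\[
|F|\le\tfrac98\ \text{ on }[0,r/2],\qquad F(q_*)\ge\tfrac38,\qquad F(q)=q^kQ(q),
\]
where $Q$ is a polynomial of degree at most $d$.

On the interval $[2q_*,r/2]$ we have $|Q|\le\frac98(2q_*)^{-k}$. The affine map from this interval onto $[-1,1]$ sends $q_*$ to a point of absolute value at most $1+8q_*/r$. By Lemma~\ref{lem:cheb},
\[
\tfrac38\le F(q_*)\le\tfrac98\cdot2^{-k}\cdot e^{4d\sqrt{q_*/r}} .
\]
So $d=\Omega(k\sqrt{r/q_*})=\Omega(n^{3/2}/T^2)$. This is $\Omega(n^{11/10})$, while $d=\Order((C+n)\log^4n)$. The bound on $C$ follows. \qed
\end{proof}

\section{MIS Algorithm in the Congested Clique Model}\label{sec:clique}

All vertices know all IDs, so we may take $V=[n]$. Let $\F$ be a prime field with $n<|\F|\le2n$.

\subsection{Neighborhood Sums}

We first multiply a matrix by a vector, using that every entry of the matrix is known to two players.

\begin{lemma}\label{lem:matvec}
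Let $N\le n$ and $A\in\F^{N\times N}$. Suppose that each row and each column of $A$ is known to a player of its own. For every $y\in\F^N$, the vector $Ay$ is a sum of $2N$ vectors, one per player, with the following property. A helper who knows $y$ can compute the vector of a player by sending $\Order(N^{0.919})$ field elements to it and receiving $\Order(N^{0.919})$ in return. The protocol is deterministic, and the message lengths do not depend on $A$ or $y$.
\end{lemma}

\begin{proof}
Let $h$ be the least positive multiple of $15$ with $2^h\ge N$. Let $d=h/3$, $b=h/15$ and $\kappa=d-b$. After padding with zeros, name the rows by the subsets of $[h]$, and split the columns into blocks of size $\binom hd$. Within each block, name the columns by the $d$-element subsets of $[h]$, and define
\[
Y(w)=\sum_{v\subseteq w,\ |v|=d}y_v\qquad(w\subseteq[h]).
\]
The distance between two sets is the size of their symmetric difference.

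Fix a row $i$ and a column $v$, and let $Y$ belong to the block of $v$. Identify $Q=\{u\subseteq[h]:u\setminus v=i\setminus v\}$ with the cube $\{0,1\}^v$, with coordinates $z_a$ for $a\in v$. We claim that
\begin{equation}\label{eq:split}
y_v\cdot[u=i]=\alpha_{iv}(u)+\rho_{iv}(u)\qquad\text{for all }u\in Q,
\end{equation}
where $\alpha_{iv}(u)$ is a fixed linear combination of the values of $Y$ within distance $\kappa$ of $u$, and $\rho_{iv}$ is a multilinear polynomial of degree less than $b$ that is determined by $y$.

The function $[u=i]$ is a linear combination of the monomials $z^S=\prod_{a\in S}z_a$ with $S\subseteq v$. It thus suffices to decompose $y_vz^S$. If $|S|<b$, take $\alpha=0$. Otherwise, write the restriction of $Y$ to $Q$ as a multilinear polynomial $f$. Its coefficient at $z^v$ is $y_v$, since no other $d$-element set contains $v$. Let $\partial_a$ denote the derivative in $z_a$, let $L=\sum_{a\in v}z_a\partial_a$, and put
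\[
\alpha=\Big(\prod_{j=b}^{|S|-1}\frac{L-j}{|S|-j}\Big)\Big(\prod_{a\in v\setminus S}\partial_a\Big)f .
\]
The derivatives leave $y_vz^S$ and terms of lower degree. The operator $L$ multiplies each monomial by its degree. So the first product preserves $y_vz^S$ and removes all terms of degrees $b,\dots,|S|-1$. Hence $y_vz^S-\alpha$ has degree less than $b$. For a multilinear $g$, the values of $\partial_ag$ and $Lg$ at a point are linear combinations of values of $g$ within distance one. We applied $(|S|-b)+(d-|S|)=\kappa$ such operators, which proves (\ref{eq:split}).

Multiply (\ref{eq:split}) by $A_{uv}$, and sum over all columns $v$ of all blocks and all $u$ with $u\setminus v=i\setminus v$:
\[
(Ay)_i=\sum_u\Big(\sum_vA_{uv}\,\alpha_{iv}(u)\Big)+\sum_v\Big(\sum_uA_{uv}\,\rho_{iv}(u)\Big).
\]
The expressions in parentheses are the $i$th entries of the vectors of row $u$ and of column $v$.

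The player of row $u$ receives, for every block, the values of $Y$ within distance $\kappa$ of $u$. It returns the entries of its vector for all $i$ within distance $d$ of $u$. The other entries are zero. The player of column $v$ returns, for every $w\subseteq[h]\setminus v$ and every $S\subseteq v$ with $|S|<b$, the sum of $A_{uv}$ over all $u\supseteq S$ with $u\setminus v=w$. The helper knows the coefficients of each $\rho_{iv}$, so these sums determine the vector of column $v$.

Let $H_2$ be the binary entropy function. Up to a factor $\Order(h)$, the three messages have lengths at most
\[
2^{(1-H_2(1/3)+H_2(4/15))h},\qquad2^{H_2(1/3)h},\qquad2^{(2/3+H_2(1/5)/3)h}.
\]
The coefficients of $h$ are less than $0.9184$, $0.9183$ and $0.9074$, and $2^h=\Order(N)$. \qed
\end{proof}

\begin{lemma}\label{lem:sums}
Let $P\subseteq V$ be a set of $N$ vertices that is known to all vertices. Suppose that each $v\in P$ holds values $y_v^1,\dots,y_v^K\in\F$, where $KN^{0.919}=\Order(n)$. Then all $u\in P$ can learn their sums $\sum_{v\in\Gamma_G(u)\cap P}y^t_v$ for all $t\in[K]$, deterministically, in $\Order(1)$ rounds and with $\Order(KN^{1.919})$ messages in total.
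\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:matvec} to the adjacency matrix of $G[P]$, where each vertex plays its own row and column. For each $t$, appoint $g=\lceil N^{0.919}\rceil$ helpers and divide $P$ evenly among them. Each vertex of $V$ hosts $\Order(1)$ helpers. Every $v\in P$ sends $y_v^t$ to all $g$ helpers for $t$. Each helper runs the protocol with its share of $P$, adds up the resulting vectors, and sends entry $u$ to vertex $u$. Vertex $u$ adds up these $g$ values.

Each helper handles $\Order(N)$ words, and each vertex of $P$ handles $\Order(Kg)=\Order(n)$ words. The pattern is known to all vertices, so the routing scheme of Section~\ref{sec:prelim} applies. \qed
\end{proof}

\subsection{Algorithm}

As in \cite{k18}, we simulate \textsc{Greedy} on growing blocks of a random order. Let $k_0=0$, $k_1=\lceil\sqrt n\,\rceil$ and $k_i=\min\{n,\lceil2\sqrt{nk_{i-1}}\,\rceil\}$ for $i\ge2$. Since $n/k_i\le\max\{1,\frac12\sqrt{n/k_{i-1}}\}$, the sequence reaches $n$ after $\Order(\log\log n)$ steps. Let $D_i=\lceil200\frac n{k_i}\ln n\rceil$. We explain at the end of the section how the vertices agree on the order.

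\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Input:} a graph $G$ on $[n]$, and an order $v_1,\dots,v_n$ that is known to all vertices

\smallskip
\textbf{for} $i=1,2,\dots$ \textbf{while} $k_{i-1}<n$ \textbf{do}

\smallskip
Let $P_i=\{v_j:k_{i-1}<j\le k_i\}$. Let $H_i$ be the subgraph induced by the uncovered vertices of $P_i$.
\begin{enumerate}
\item \textbf{Find the edges.} For $t=0,\dots,D_i$, each $v\in P_i$ sets $y_v^t$ to the $t$th power of its ID if it is uncovered, and to $0$ otherwise. Apply Lemma~\ref{lem:sums} to $P_i$. Each vertex of $H_i$ learns its degree in $H_i$ and, if this is at most $D_i$, its neighbors in $H_i$.
\item \textbf{Check the size.} The degrees are sent to vertex $1$. If $\Delta(H_i)>D_i$ or $e(H_i)>100n$, it tells all vertices to stop.
\item \textbf{Simulate Greedy.} Vertex $1$ collects $H_i$, runs \textsc{Greedy} on it in the given order, and notifies the selected vertices.
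\item \textbf{Cover the neighbors.} Apply Lemma~\ref{lem:sums} to $V$ and the indicator vector of the selected vertices. Every vertex learns whether it is covered.
\end{enumerate}
\textbf{Output:} the selected vertices
}}
\begin{center}\textbf{Algorithm 1.} MIS in $\Order(\log\log n)$ rounds with $\Order(n^{1.92})$ messages.\end{center}

Since $|\F|>n$, the counts in Steps~1 and~4 are exact. In Step~1, Newton's identities recover the neighbors from the power sums of their IDs. In Step~3, vertex $1$ assigns consecutive numbers to the at most $200n$ entries of the adjacency lists, and tells each vertex its first number. Entry $j$ is then relayed by vertex $1+(j\bmod n)$. This takes $\Order(1)$ rounds and $\Order(n)$ messages.

\subsection{Analysis}

The algorithm of \cite{k18} switches to a different method once the degrees are poly-logarithmic. To continue with \textsc{Greedy} until the end, we also bound the number of residual edges, without a logarithmic factor.

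\begin{lemma}\label{lem:nostop}
For a uniformly random order, Algorithm~1 stops in Step~2 with probability at most $n^{-2}$.
\end{lemma}
\begin{proof}
Define the graphs $H_i$ by a full run of \textsc{Greedy}. The graph $H_1$ has at most $2\sqrt n$ vertices and passes the check. Let $i\ge2$ and $k=k_{i-1}\ge\sqrt n$. By Lemma~\ref{lem:residual}, except with probability $2n^{-9}$, we have $\Delta(G_k)\le10\frac nk\ln n$ and $\Delta(G_{\lfloor k/2\rfloor})+1\le B$, for a fixed $B=\Order(\sqrt n\log n)$.

We first bound $e(G_k)$. Condition on the first $\lfloor k/2\rfloor$ steps, and assume the second degree bound. For $\lfloor k/2\rfloor<j\le k$, let $X_j\le B$ be the number of vertices that become covered in step $j$. Its expectation $\mu_j$, given the earlier steps, is at least $2e(G_{j-1})/n$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\Exp\Big[\exp\Big(\frac1B\sum_j(\mu_j/2-X_j)\Big)\Big]\le1 .
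\]
We always have $\sum_jX_j\le n$. If $e(G_k)>4n^2/k$, then $\sum_j\mu_j/2\ge2n$. By Markov's inequality, this has probability at most $e^{-n/B}$.

Now condition on the first $k$ steps, and assume $\Delta(G_k)\le10\frac nk\ln n$ and $e(G_k)\le4n^2/k$. Let $\theta=k_i/n$, so that $\theta^2\le9k/n$. The block $P_i$ contains any $s$ given vertices of $G_k$ with probability at most $\theta^s$.

Let $X$ count the $G_k$-neighbors of a fixed vertex that lie in $P_i$. Expanding $2^X$ as a sum over subsets gives $\Exp[2^X]\le e^{\theta\Delta(G_k)}\le n^{90/\theta}$. So $X>D_i$ has probability at most $n^{-48}$.

In the same way, if $X$ counts the edges of a matching $M\subseteq G_k$ that lie inside $P_i$, then $\Exp[2^X]\le e^{\theta^2|M|}$. Split $G_k$ into $\chi=\Order(\sqrt n\log n)$ matchings. H\"older's inequality gives
\[
\Exp\big[2^{e(H_i)/\chi}\big]\le e^{\theta^2e(G_k)/\chi}\le e^{36n/\chi}.
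\]
So $e(H_i)>100n$ has probability at most $e^{-33n/\chi}$. A union bound over the vertices and the phases completes the proof. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:clique} (restated)} {\em There is a safe $\KT$ \CLIQUE{} algorithm that runs in $\Order(\log\log n)$ rounds, sends $\Order(n^{1.92})$ messages, and outputs an MIS with probability at least $1-1/n$.}

\begin{proof}
All steps of Algorithm~1 are exact. Its output is thus the set selected by \textsc{Greedy} on a prefix of the order. This set is always independent, and it is maximal unless the algorithm stops in Step~2.

In Step~1 we have $N\le k_i$ and $K=\Order(\frac n{k_i}\log n)$. Since $k_i\ge\sqrt n$, the condition $KN^{0.919}=\Order(n)$ holds. Each phase therefore takes $\Order(1)$ rounds and $\Order(n^{1.919}\log n)$ messages, and there are $\Order(\log\log n)$ phases.

To agree on the order, we use Newman's argument \cite{n91}. Take a list of $n^5$ independent random orders. For a fixed graph, by Lemma~\ref{lem:nostop} and Hoeffding's inequality, the probability that more than a $1/n$ fraction of them cause a stop is at most $e^{-n^3/2}$. There are fewer than $2^{n^2}$ graphs, so some list works for all of them. Using their unlimited local computation, all vertices find the lexicographically first such list. Vertex $1$ then announces a random position in it, with $n-1$ messages. \qed
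\end{proof}

A stop is known to all vertices, so restarting after a stop gives a Las Vegas algorithm with the same bounds in expectation.

\section{Conclusion}\label{sec:conclusion}

We showed that safe \CONGEST{} algorithms that find an MIS in poly-logarithmic time need $n^2$ messages up to poly-logarithmic factors, however they use the IDs. In the \CLIQUE, $\Order(\log\log n)$ rounds and $\Order(n^{1.92})$ messages suffice.

For Monte Carlo algorithms with poly-logarithmic runtime, we do not obtain a tight bound: the exponent lies between $3/2$ and $2$. Our proof loses a square root in Lemma~\ref{lem:cheb}, and avoiding this seems to require more than a bound on the growth of $\Pr_q$. Does Theorem~\ref{thm:safe} hold without safety? Which other local problems can be bounded with Lemma~\ref{lem:main}?

\end{document}
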